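\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Peak Bounds for Power Strip Packing of Malleable Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheduling of $n$ energy demands in the time interval $[0,1]$. Every demand is served in one piece at constant power, its duration lies between common bounds $0<\ell\le r\le1$, and demands served back to back do not count as overlapping. Karbasioun, Shaikhet, Kranakis and Lambadaris showed that the optimal power peak lies between an explicit value $\overline A$ and $\overline A+A_{max}/\ell$, where $A_{max}$ is the largest demand. Their proof goes through fractional strip packing. We give a direct proof in which each bound takes a few lines. For the lower bound we integrate the power, and also add up its values at the multiples of $\ell$. For the upper bound we round the partial sums of the demands, which takes linear time. Neither step distinguishes between the ``good'' and ``bad'' pairs $(\ell,r)$.
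\end{abstract}

\section{Introduction}
\subsection{Motivations}
A power grid must be built for its peak load, so it pays to spread flexible loads, such as vehicle charging, evenly over time. Limits on the duration of service can make an even load impossible, however small the individual demands are. The main theorem of \cite{KSKL} measures this loss up to an error proportional to the largest demand. Our purpose is to derive that theorem from one observation: no demand can avoid all the times $\ell,2\ell,3\ell,\dots$

\subsection{Model}
We use the model and notation of \cite{KSKL}. The data are energy demands $A_1,\dots,A_n>0$ and parameters $0<\ell\le r\le1$.\footnote{The value $\ell=0$ is also admitted in \cite{KSKL}. The upper bound of Theorem~\ref{ThmMain} is then void, and the lower bound is just \eqref{eqArea}.} Write $A=\sum_iA_i$ and $A_{max}=\max_iA_i$. A \emph{scheduling policy} $\pi$ gives demand $i$ a service interval
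\begin{align}\label{eqInterval}
I_i=(\tau_i,\tau_i+s_i]\subseteq(0,1],\qquad \ell\le s_i\le r .
\end{align}
The power at time $t$ is
\begin{align*}
P^\pi(t)=\sum_{i:\;t\in I_i}\frac{A_i}{s_i}.
\end{align*}
The peak of $\pi$ is $P^\pi_{max}=\max_tP^\pi(t)$, and the optimal peak is $P_{opt}=\inf_\pi P^\pi_{max}$.

The intervals in \eqref{eqInterval} are half-open, so one demand may start at the moment another ends. The construction in \cite{KSKL} relies on this convention, although the formula for the power is printed there with closed intervals. The Appendix treats that literal reading too, and proves the theorem for every pair $(\ell,r)$ for which it then remains true.

\subsection{Related literature}
The lower bound in \cite{KSKL} is obtained by cutting the demands into slices of infinitesimal height. An exchange argument reduces the problem to packings of slices in filled rows. The slices in each row are then counted, and all rows are shown to share certain gap-free intervals \cite[Lemmas 4--6]{KSKL}. The upper bound is proved separately in ideal, near ideal and non-ideal cases. Later papers by the same authors \cite{SKKL,KSLK} concern random demands with individual duration bounds; we have not examined the proofs given there.

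Our sampling times are the right endpoints of the gap-free intervals of \cite{KSKL}. The simplification is to test an \emph{arbitrary} policy at these times. Slices, rows and the exchange argument then become unnecessary.

For fixed durations the problem is known as demand strip packing. There it is standard to bound the peak by the total area, and by the total height of the jobs that must cover the midpoint \cite[Proposition 4]{GGJK}. Our lower bound is the same piercing idea with several points. It is also close to the known equivalence between jobs of duration exactly $1/m$ and makespan scheduling on $m$ machines \cite{BEMRV,HJSW}. Hesse et al.\ \cite{HJSW} decompose a schedule into fractional rows by weighted interval coloring. That decomposition could replace the exchange argument of \cite{KSKL}, but we do not need it either.

For the upper bound we keep the equal time slots of \cite{KSKL}. Bounding a load by the average plus the largest item goes back to Graham \cite{Graham}. Laying the items end to end and cutting at equal distances is a standard device, familiar from McNaughton's rule \cite{McN}; see \cite{GWY} for a recent rounding of this kind in peak minimization. No result from these works is assumed below.

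Section~\ref{SecMain} states the theorem. Sections~\ref{SecLower} and~\ref{SecAlg} give the two bounds, and Section~\ref{SecProof} combines them. Section~\ref{SecExample} works through an example.

\section{Main results}\label{SecMain}
Following \cite{KSKL}, call a positive number \textbf{achievable} if it is a finite sum of numbers from $[\ell,r]$. Let $Z^*$ be the largest achievable number not exceeding $1$. The \textbf{good region} $\mathcal G$ consists of the pairs $(\ell,r)$ with $Z^*=1$.

The sums with $q$ terms form the interval $[q\ell,qr]$, which meets $(0,1]$ exactly when $q\le1/\ell$. Taking the largest such $q$ gives
\begin{align}\label{eqZ}
Z^*=\min\{1,Kr\},\qquad\text{where } K=\lfloor1/\ell\rfloor .
\end{align}
(Outside $\mathcal G$ we have $Kr<1<(K+1)\ell\le(K+1)r$, so this is the value $r\lfloor1/r\rfloor$ given in \cite{KSKL}.)

\begin{theorem}[Karbasioun et al.\ \cite{KSKL}]\label{ThmMain}
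For all demands and all $0<\ell\le r\le1$, with service intervals as in \eqref{eqInterval},
\begin{align*}
\overline A\le P_{opt}\le\overline A+\frac{A_{max}}{\ell},
\qquad\text{where }\overline A=\frac{A}{Z^*}.
\end{align*}
In particular, $\overline A=A$ if $(\ell,r)\in\mathcal G$. A policy with peak in this range can be found with $O(n)$ arithmetic and rounding operations.
\end{theorem}

Such a policy has peak at most $P_{opt}+A_{max}/\ell$. For fixed $\ell$ it is therefore asymptotically optimal as $A_{max}/A\to0$.

\section{Lower bound of $P_{opt}$}\label{SecLower}
\begin{lemma}\label{LemLower}
Every policy $\pi$ has $P^\pi_{max}\ge\max\{A,\frac{A}{Kr}\}$.
\end{lemma}
\begin{IEEEproof}
Integrating the power gives
\begin{align}\label{eqArea}
P^\pi_{max}\ge\int_0^1P^\pi(t)\,dt=A .
\end{align}
A half-open interval of length at least $\ell$ contains a multiple of $\ell$. Since $I_i\subseteq(0,1]$, each $I_i$ contains one of $\ell,2\ell,\dots,K\ell$. Hence
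\begin{align*}
K\,P^\pi_{max}\ge\sum_{j=1}^{K}P^\pi(j\ell)\ge\sum_{i=1}^n\frac{A_i}{s_i}\ge\frac Ar ,
\end{align*}
which is the second bound.
\end{IEEEproof}

\section{Algorithm}\label{SecAlg}
Take an integer $k\ge1$ and a duration $S\in[\ell,r]$ with $kS\le1$. For $j=1,\dots,k$, call $((j-1)S,\,jS]$ the $j$th \emph{slot}. Put $B_i=A_1+\dots+A_i$, and let the service interval of demand $i$ be the slot with number
\begin{align}\label{eqRule}
\lceil kB_i/A\rceil\in\{1,\dots,k\}.
\end{align}

\begin{lemma}\label{LemUpper}
This policy has peak at most $\frac{A}{kS}+\frac{A_{max}}{S}$.
\end{lemma}
\begin{IEEEproof}
Let $a\le b$ be the first and last demands in a nonempty slot. The numbers $kB_a/A$ and $kB_b/A$ have the same ceiling, so $B_b-B_a<A/k$. The energy in the slot is thus
\begin{align*}
A_a+(B_b-B_a)\le A_{max}+A/k .
\end{align*}
The slots are disjoint, so the power in this slot is its energy divided by $S$.
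\end{IEEEproof}

\section{Proof of Theorem \ref{ThmMain}}\label{SecProof}
\begin{IEEEproof}
By \eqref{eqZ}, the bound in Lemma~\ref{LemLower} equals $\overline A$. Now take $k=K$ and $S=\min\{1/K,r\}$. Then $\ell\le S\le r$ and $KS=Z^*\le1$, so Lemma~\ref{LemUpper} gives a policy with peak at most $\overline A+A_{max}/\ell$. One pass through the demands computes the $B_i$, and a second evaluates \eqref{eqRule}.
\end{IEEEproof}

\section{Computational Example}\label{SecExample}
Let $\ell=0.35$ and $r=0.4$, so that $K=2$, $S=0.4$ and $Z^*=0.8$. Take the demands $3,1,4,2,2$, with $A=12$. In any policy, each demand is active at time $0.35$ or at time $0.7$. The powers at these two times add up to at least $12/0.4=30$, so the peak is at least $15=\overline A$.

The partial sums are $3,4,8,10,12$, and \eqref{eqRule} selects the slots $1,1,2,2,2$. The resulting peak is $8/0.4=20$, below the guaranteed $15+4/0.35$. The optimum is $15$, attained by putting the energies $3,1,2$ in one slot and $4,2$ in the other.

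\section{Conclusion}
Both halves of Theorem~\ref{ThmMain} come from the number $K=\lfloor1/\ell\rfloor$. There are $K$ times that together meet every admissible service interval, and there are $K$ admissible service intervals that are pairwise disjoint. The first fact, with the area bound, gives the lower estimate. The second gives the schedule.

\appendix[Closed service intervals]
This appendix is not used in the proof above. Let $P^c_{opt}$ be the infimum of the peak when demand $i$ is counted on all of $[\tau_i,\tau_i+s_i]$. The upper bound of Theorem~\ref{ThmMain} can then fail. For $\ell=r=1/2$ every demand is active at time $1/2$, so three unit demands have peak $6$, whereas $\overline A+A_{max}/\ell=5$. Our two arguments show exactly when such a failure occurs.

\begin{proposition}
Let $0<\ell\le r\le1$. Then $P^c_{opt}\ge\overline A$. The bound $P^c_{opt}\le\overline A+A_{max}/\ell$ holds for all sets of demands, unless
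\begin{align}\label{eqExc}
\ell=1/K,\qquad K\ge2,\qquad (K-1)r<1 .
\end{align}
Under \eqref{eqExc} it fails for $n$ unit demands once $n$ is large.
\end{proposition}
\begin{IEEEproof}
Closing the intervals cannot lower the power, so $P^c_{opt}\ge P_{opt}\ge\overline A$. If $\ell=1$, the only policy has peak $A=\overline A$. Assume $\ell<1$, let $k\ge1$ be the largest integer with $k\ell<1$, and put $Z^c=\min\{1,kr\}$. We claim that
\begin{align}\label{eqClosed}
\frac{A}{Z^c}\le P^c_{opt}\le\frac{A}{Z^c}+\frac{A_{max}}{\ell}.
\end{align}

Every starting time satisfies $\tau_i\le1-\ell\le k\ell$. So the least positive multiple of $\ell$ that is at least $\tau_i$ is one of $\ell,\dots,k\ell$, and it lies in $[\tau_i,\tau_i+\ell]$. The proof of Lemma~\ref{LemLower}, with $k$ in place of $K$, gives the left inequality.

For the right inequality, take any $S\in[\ell,r]$ with $kS<1$; the value $S=\ell$ qualifies. Use the rule \eqref{eqRule}, but start slot $j$ at $(j-1)/k$. The closed slots are disjoint, so the proof of Lemma~\ref{LemUpper} gives $P^c_{opt}\le A/(kS)+A_{max}/\ell$. The supremum of $kS$ over these $S$ is $Z^c$, which proves \eqref{eqClosed}.

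If $1/\ell$ is not an integer, then $k=K$ and $Z^c=Z^*$. Otherwise $k=K-1$ and $Z^*=1$, so $Z^c=Z^*$ unless \eqref{eqExc} holds. Under \eqref{eqExc} we have $Z^c<1$, and $n$ unit demands give $P^c_{opt}\ge n/Z^c>n+1/\ell$ for large $n$.
\end{IEEEproof}

\end{document}
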